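# Circular Expectiles of Arbitrary Distributions: Uniqueness and Exact Conditions for Limit Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circular expectiles are known to be unique for distributions with a positive density. If the density is also continuous at the antipode of the mean, finitely many empirical expectiles are jointly asymptotically normal. We prove uniqueness for every distribution with a mean direction, and we characterize the resulting expectile curves. We then give necessary and sufficient conditions for consistency, for the $\sqrt n$ rate, for a limit law at that rate, and for asymptotic normality. Normality holds at a level other than $1/2$ exactly when the distribution function is differentiable at the antipode and has no jump at the expectile. We also determine all limit laws under normings $o(\sqrt n)$, and show that no estimator attains a better local rate in those cases. Finally, for distributions whose support contains the antipode, we find the exact condition for a functional central limit theorem on the closed interval $[0,1]$ of levels. This yields bootstrap confidence bands for the entire curve.

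## 1. Introduction

Expectiles were introduced by Newey and Powell (1987) as solutions of asymmetric least squares problems. On the line they are closely tied to the stop-loss transform (Bellini et al., 2018), and their sampling theory is well developed. Holzmann and Klar (2016) showed that an atom at the expectile produces a non-normal limit. Krätschmer and Zähle (2017) studied differentiability of the expectile functional. Zwingmann and Holzmann (2017) treated the expectile process and its bootstrap on compact subintervals of $(0,1)$.

Klar (2026) defined expectiles on the circle by cutting it at the antipode of the circular mean and weighting the chordal loss asymmetrically. His Theorem 3 gives existence, uniqueness and monotonicity for distributions with an a.e. positive density, and his Theorem 8 treats samples from absolutely continuous distributions. His Theorem 13 is a finite-dimensional central limit theorem, which also requires continuity of the density at the antipode. He remarks that positivity could be replaced there by assuming unique roots, positive slopes and consistency. To our knowledge, these are the only results on circular expectiles so far.

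The role of the antipode is familiar from intrinsic means. Hotz and Huckemann (2015) showed that the density there governs their rate of convergence. Extensions to manifolds are due to Hotz et al. (2024), Qiu et al. (2026) and Nakabayashi (2026). In those problems the cut moves with the argument of the loss function. For circular expectiles it is placed by a second estimator, the sample circular mean.

This paper strengthens both the uniqueness theorem and the central limit theorem of Klar (2026).

- Theorem 2 shows that uniqueness and positive slopes need no assumption beyond the existence of the mean direction. It also describes the set of all expectile curves.
- Theorem 6 replaces the hypotheses of the central limit theorem by a necessary and sufficient condition, and describes what happens when that condition fails. Its form resembles the classification of Smirnov (1952) for sample quantiles.
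- Theorem 9 passes from finitely many levels to uniform convergence over all levels, including $0$ and $1$. The condition is again necessary and sufficient when the support contains the antipode.

Section 2 treats population expectiles. Section 3 derives an expansion of the empirical expectile that requires no smoothness. Section 4 contains the limit theorems and applications. Two proofs are deferred to the appendix.

### 1.1. Circular mean and notation

We identify a distribution $Q$ on the circle with its $2\pi$-periodic extension to $\mathbb R$. Let $F_Q$ be the function with $F_Q(-\pi)=0$ and $F_Q(b)-F_Q(a)=Q((a,b])$ for $a<b$. Integrals $\int_a^b\cdot\,dQ$ extend over $(a,b]$ and are oriented, and $Q\chi=\int_{-\pi}^{\pi}\chi\,dQ$. Write $Qe^{i\cdot}=R_Qe^{i\mu_Q}$ with $R_Q\ge0$ and $\mu_Q\in(-\pi,\pi]$. If $R_Q>0$, then $\mu_Q$ is the circular mean (Mardia and Jupp, 2000).

Throughout, $P$ is a distribution with $R=R_P>0$, rotated so that $\mu_P=0$. We put $F=F_P$ and let $Y\in(-\pi,\pi]$ have law $P$. Thus $\mathbb E\sin Y=0$ and $\mathbb E\cos Y=R$. We call $P$ *degenerate* if it is concentrated on $\{0,\pi\}$. The behaviour of $P$ at the antipode is described by
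$$G(h)=F(h-\pi),\qquad \omega(h)=G(h)-G(-h).$$
The function $G$ is nondecreasing, with $G(0)=0$ and $G(0-)=-P\{\pi\}$. For small $h>0$, $\omega(h)$ is the mass of the arc $(\pi-h,\pi+h]$.

Let $\|Q-P\|=\sup|F_Q-F|$. For $\chi$ Lipschitz on $[-\pi,\pi]$, integration by parts gives
$$(Q-P)\chi=-\int_{-\pi}^{\pi}\chi'(y)\,(F_Q-F)(y)\,dy. \tag{1}$$
In particular, as $\|Q-P\|\to0$,
$$R_Q=R+O(\|Q-P\|),\qquad \mu_Q=R^{-1}Q\sin+\,O(\|Q-P\|^2). \tag{2}$$

## 2. Circular expectiles

### 2.1. Definition and identification function

Let $w_\alpha(\nu,y)=1-\alpha$ for $y\le\nu$ and $w_\alpha(\nu,y)=\alpha$ for $y>\nu$.

**Definition 1.** Let $R_Q>0$, $m=\mu_Q$ and $\alpha\in(0,1)$. A circular $\alpha$-expectile of $Q$ is a minimizer of
$$g_\alpha(\nu,Q)=\int w_\alpha(\nu,y)\bigl(1-\cos(\nu-y)\bigr)\,Q(dy),\qquad \nu\in[m-\pi,m+\pi].$$
The integral extends over $(m-\pi,m+\pi]$ if $\alpha\le1/2$, and over $[m-\pi,m+\pi)$ if $\alpha>1/2$.

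Klar (2026) excludes an atom at the antipode, and in that case the two definitions agree. We allow such an atom and give it the smaller weight. The definition is equivariant under rotations. Reflecting the distribution turns an $\alpha$-expectile $\nu$ into the $(1-\alpha)$-expectile $-\nu$.

The integrand is continuously differentiable in $\nu$, with bounded derivative
$$\psi_\alpha(\nu,y)=w_\alpha(\nu,y)\sin(\nu-y).$$
Hence $g_\alpha(\cdot,Q)$ has the continuous derivative $I_\alpha(\nu,Q)=\int\psi_\alpha(\nu,y)\,Q(dy)$, with the same range of integration. For $\alpha\le1/2$,
$$I_\alpha(\nu,P)=\alpha R\sin\nu+(1-2\alpha)D(\nu),\qquad D(\nu)=\mathbb E\bigl[\sin(\nu-Y)\mathbf 1_{\{Y\le\nu\}}\bigr]. \tag{3}$$

### 2.2. Uniqueness and the set of expectile curves

Klar (2026) divides $I_\alpha$ by $\cos\nu$ and distinguishes three cases. We divide by $\sin\nu$ instead, which produces a stop-loss transform in the variable $-\cot\nu$.

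**Theorem 2.** *Let $P$ be any distribution with $R>0$ and $\mu_P=0$.*

*(a) For each $\alpha\in(0,1)$, the function $I_\alpha(\cdot,P)$ has exactly one zero $q(\alpha)$ in $(-\pi,\pi)$, where it changes sign from negative to positive. Hence $q(\alpha)$ is the unique circular $\alpha$-expectile. If $P$ is degenerate, then $q\equiv0$.*

*In the remaining parts, let $P$ be nondegenerate.*

*(b) Let $y_-$ and $y_+$ be the infimum and supremum of the support of $P$ restricted to $(-\pi,\pi)$. Then $q$ extends to an increasing homeomorphism of $[0,1]$ onto $[y_-,y_+]$, with $q(1/2)=0$ and*
$$q^{-1}(\nu)=\frac{D(\nu)}{2D(\nu)+R|\sin\nu|},\qquad y_-<\nu\le0. \tag{4}$$

*(c) The right and left derivatives $A_\alpha^+$ and $A_\alpha^-$ of $I_\alpha(\cdot,P)$ at $q(\alpha)$ are positive, and*
$$A_\alpha^+=\mathbb E\bigl[w_\alpha(q(\alpha),Y)\cos(q(\alpha)-Y)\bigr],\qquad A_\alpha^+-A_\alpha^-=(1-2\alpha)P\{q(\alpha)\}.$$

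*(d) For $u=\alpha/(1-2\alpha)\in(0,\infty)$, put $t_-(u)=-\cot q(\alpha)$ and $t_+(u)=\cot q(1-\alpha)$. The map $P\mapsto(t_-,t_+)$ is a bijection from the nondegenerate distributions with $R>0$, $\mu_P=0$ and $P\{\pi\}=0$ onto the pairs of concave functions on $(0,\infty)$ that satisfy*
$$t_\pm(u)=au+b_\pm+o(1)\quad(u\to\infty)\qquad\text{for some } a>0 \text{ and } b_-+b_+\le a.$$

*Proof.* We have $I_{1/2}(\nu,P)=\frac12R\sin\nu$. By reflection, it remains to consider $\alpha<1/2$. Put $s=\frac12\mathbb E|\sin Y|$, which vanishes exactly when $P$ is degenerate.

(a) For $0\le\nu<\pi$,
$$I_\alpha(\nu,P)=(1-\alpha)R\sin\nu+(1-2\alpha)\mathbb E\bigl[\sin(Y-\nu)\mathbf 1_{\{Y>\nu\}}\bigr].$$
This is positive for $\nu>0$ and equals $(1-2\alpha)s$ at $\nu=0$.

For $\nu,y\in(-\pi,0)$ we have $\sin(\nu-y)=|\sin\nu|\,|\sin y|\,(\cot y-\cot\nu)$. Let $\lambda$ be the image of the measure $|\sin y|P(dy)$ on $(-\pi,0)$ under the increasing map $y\mapsto-\cot y$. It has mass $s$ and a finite first absolute moment. By (3), for $-\pi<\nu<0$,
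$$I_\alpha(\nu,P)=(1-2\alpha)|\sin\nu|\,\bigl(H(-\cot\nu)-Ru\bigr),\qquad H(t)=\int(t-x)_+\,\lambda(dx). \tag{5}$$
If $s=0$, this is negative, and the only zero is $\nu=0$. If $s>0$, then $H$ is convex and vanishes up to $t_0=-\cot y_-\in[-\infty,\infty)$. It maps $(t_0,\infty)$ increasingly and bijectively onto $(0,\infty)$. This proves (a), and in the second case
$$H(-\cot q(\alpha))=Ru. \tag{6}$$

(b) As $\alpha$ runs through $(0,1/2)$, $u$ runs through $(0,\infty)$. So (6) gives the first assertion, and solving (3) for $\alpha$ gives (4).

(c) Both one-sided derivatives of $H$ are positive on $(t_0,\infty)$. By (5),
$$A_\alpha^\pm=(1-2\alpha)H'_\pm(-\cot q(\alpha))/|\sin q(\alpha)|>0.$$
The two formulas follow by one-sided differentiation under the expectation.

(d) Write $H_-,\lambda_-$ for $H,\lambda$, and $H_+,\lambda_+$ for their analogues under reflection. By (6), $t_\pm$ is the inverse of $H_\pm/R$, so it is concave. Since $H_\pm(t)=st-\int x\,d\lambda_\pm+o(1)$ as $t\to\infty$, the expansion holds with $a=R/s$ and $b_\pm=s^{-1}\int x\,d\lambda_\pm$. Moreover,
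$$s(a-b_--b_+)=R-\mathbb E\bigl[\cos Y\,\mathbf 1_{\{0<|Y|<\pi\}}\bigr]=P\{0\}\ge0.$$

Conversely, let a pair $t_\pm$ with the stated properties be given. Both functions are strictly increasing. Let $L_\pm$ be the inverse of $t_\pm$, extended by $0$ to the left of $t_\pm(0+)$. It is convex, tends to $0$ at $-\infty$, and has the asymptote $(t-b_\pm)/a$. Therefore $L_\pm(t)=\int(t-x)_+\,\rho_\pm(dx)$ for a unique measure $\rho_\pm$, which has mass $1/a$ and first moment $b_\pm/a$.

Transport $\sqrt{1+x^2}\,\rho_-(dx)$ to $(-\pi,0)$ by $x=-\cot y$, and $\sqrt{1+x^2}\,\rho_+(dx)$ to $(0,\pi)$ by $x=\cot y$. Add the mass $(a-b_--b_+)/a$ at $0$. The resulting finite measure has sine moment $0$ and cosine moment $1$. Its normalization $P$ satisfies $H_\pm=RL_\pm$, so it has the prescribed curves. Any distribution with these curves must have $\lambda_\pm=R\rho_\pm$ and $P\{0\}=R(a-b_--b_+)/a$. It therefore equals $P$. ∎

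**Remark 3.** Parts (a) and (b) contain Theorem 3 of Klar (2026). His threshold $\alpha^*$ is the value of (4) at $\nu=-\pi/2$. His Section 4.1 argues informally that the expectile curve determines a density. Part (d) proves identifiability without a density and also says which curves occur.

## 3. Empirical circular expectiles

For $R_Q>0$, let $q_Q:[0,1]\to[\mu_Q-\pi,\mu_Q+\pi]$ be the continuous expectile curve of $Q$. Put $q_Q=0$ if $R_Q=0$. Let $P_n$ be the empirical distribution of independent copies $Y_1,\dots,Y_n$ of $Y$, and set
$$M_n=\mu_{P_n},\qquad \hat q_n=q_{P_n}.$$
By Theorem 2, the empirical expectiles are unique for every sample with nonzero resultant, including samples with ties.

From now on $P$ is nondegenerate. Define
$$c_\alpha=(2\alpha-1)\sin q(\alpha),\qquad \kappa_\alpha(x)=\begin{cases}x/A_\alpha^+,&x\ge0,\\ x/A_\alpha^-,&x<0.\end{cases}$$
Note that $c_\alpha>0$ for $\alpha\ne1/2$. When $A^+_\alpha=A^-_\alpha$, we write $A_\alpha$.

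Let $Q$ have a mean $m$ close to $0$. Then $\Gamma_Q=F_Q(m-\pi)$ is the signed mass that changes sides when the cut moves from $-\pi$ to $m-\pi$. For $\alpha\le1/2$ and $|\nu|<\pi-|m|$,
$$\begin{aligned}I_\alpha(\nu,Q)&=Q\psi_\alpha(\nu,\cdot)-(1-2\alpha)\int_{-\pi}^{m-\pi}\sin(\nu-y)\,Q(dy)\\&=I_\alpha(\nu,P)+(Q-P)\psi_\alpha(\nu,\cdot)+(1-2\alpha)\bigl(\sin\nu+O(|m|)\bigr)\Gamma_Q.\end{aligned} \tag{7}$$
The last term is the nonsmooth counterpart of the antipodal correction in Theorem 13 of Klar (2026).

**Lemma 4.** *Let $P\{\pi\}=0$ and $\delta_n=\|Q_n-P\|\to0$. Let $\alpha_n\le1/2$ and $\alpha_n\to\alpha\in(0,1/2]$. Put $q_n=q_{Q_n}(\alpha_n)$, $\Gamma_n=\Gamma_{Q_n}$ and*
$$T_n=-(Q_n-P)\psi_\alpha(q(\alpha),\cdot)+c_\alpha\Gamma_n.$$
*Then $q_n\to q(\alpha)$ and*
$$I_{\alpha_n}(q_n,P)=T_n+o(\delta_n+|\Gamma_n|). \tag{8}$$
*If $\alpha_n=\alpha$ for all $n$, then $q_n-q(\alpha)=\kappa_\alpha(T_n)+o(\delta_n+|\Gamma_n|)$.*

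*Proof.* By (2), $m_n=\mu_{Q_n}\to0$. Hence $|\Gamma_n|\le|G(m_n)|+\delta_n\to0$. By (1) and (7), $I_{\alpha_n}(\nu,Q_n)\to I_\alpha(\nu,P)$ for each $\nu\in(-\pi,\pi)$. The sign change in Theorem 2(a), applied to $P$ and to $Q_n$, gives $q_n\to q(\alpha)$.

Now put $\nu=q_n$ in (7), so that the left side vanishes. The functions $\psi_{\alpha_n}(q_n,\cdot)-\psi_\alpha(q(\alpha),\cdot)$ are uniformly Lipschitz, and their derivatives tend to $0$ Lebesgue-a.e. By (1), their integrals against $Q_n-P$ are $o(\delta_n)$. This proves (8).

Finally, $I_\alpha(\nu,P)=\kappa_\alpha^{-1}(\nu-q(\alpha))(1+o(1))$ as $\nu\to q(\alpha)$, and $\kappa_\alpha$ is Lipschitz. This gives the last assertion. ∎

**Proposition 5.** *Let $P\{\pi\}=0$ and $\alpha<1/2$. Then $\hat q_n(\alpha)\to q(\alpha)$ almost surely, and*
$$\hat q_n(\alpha)-q(\alpha)=\kappa_\alpha\bigl(-P_n\psi_\alpha(q(\alpha),\cdot)+c_\alpha G(M_n)\bigr)+o_P\bigl(n^{-1/2}+|G(M_n)|\bigr). \tag{9}$$

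*Proof.* We have $\|P_n-P\|\to0$ almost surely, so Lemma 4 applies along almost every sample path. Moreover, $\|P_n-P\|=O_P(n^{-1/2})$. By Donsker's theorem, $\sqrt n(F_{P_n}-F)$ converges in the supremum norm to $\mathbb B\circ F$, extended periodically, where $\mathbb B$ is a Brownian bridge. The limit vanishes and is continuous at $-\pi$. Since $M_n\to0$,
$$\Gamma_{P_n}-G(M_n)=(F_{P_n}-F)(M_n-\pi)=o_P(n^{-1/2}).$$
Together with $P\psi_\alpha(q(\alpha),\cdot)=0$, this gives (9). ∎

## 4. Asymptotic properties of empirical circular expectiles

### 4.1. Exact conditions at a single level

Fix $\alpha\ne1/2$. In this subsection we write $q,\hat q_n,c,\kappa,A^\pm$ for the quantities at level $\alpha$. Let $(U,V)$ be centered normal with the covariance matrix of $(-\psi_\alpha(q,Y),\,R^{-1}\sin Y)$. Since $P$ is nondegenerate, $V$ has positive variance.

**Theorem 6.** *Let $P$ be nondegenerate, with $R>0$ and $\mu_P=0$, and let $\alpha\neq1/2$.*

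*(a) $\hat q_n\to q$ in probability if and only if $G$ is continuous at $0$, that is, $P\{\pi\}=0$.*

*(b) $\sqrt n(\hat q_n-q)$ is tight if and only if $G(h)=O(|h|)$ as $h\to0$.*

*(c) $\sqrt n(\hat q_n-q)$ converges in law if and only if $G$ has finite right and left derivatives $f_+$ and $f_-$ at $0$. The limit is then $\kappa(U+c\,\ell(V))$, where $\ell(v)=f_+v$ for $v\ge0$ and $\ell(v)=f_-v$ for $v<0$.*

*(d) $\sqrt n(\hat q_n-q)$ converges to a normal law if and only if $G$ is differentiable at $0$ and $P\{q\}=0$.*

*(e) The following two statements are equivalent.*

- *For some $r_n\to\infty$ with $r_n=o(\sqrt n)$, the sequence $r_n(\hat q_n-q)$ converges in law to a limit other than the constant $0$.*
- *As $h\downarrow0$, we have $\omega(h)\to0$ and $\omega(h)/h\to\infty$, the function $\omega$ is regularly varying with some index $\gamma$, and $G(h)/\omega(h)$ converges to some $p$.*

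*In that case $\gamma\in[0,1]$, the sequence $r_n\omega(n^{-1/2})$ has a finite positive limit, and*
$$\frac{\hat q_n-q}{\omega(n^{-1/2})}\ \xrightarrow{\ \mathcal L\ }\ c\,\kappa\Bigl(|V|^\gamma\bigl(p\mathbf 1_{\{V>0\}}-(1-p)\mathbf 1_{\{V<0\}}\bigr)\Bigr).$$

*Proof.* Reflection preserves $P\{\pi\}$. If $P\{\pi\}=0$, it replaces $G(h)$ by $-G((-h)-)$, which only interchanges the two sides in the conditions and limits above. So we may assume $\alpha<1/2$. Put
$$U_n=-\sqrt n\,P_n\psi_\alpha(q,\cdot),\qquad V_n=\sqrt n\,M_n.$$
By (2), $(U_n,V_n)$ converges in law to $(U,V)$.

(a) Sufficiency is part of Proposition 5. Conversely, let $\hat q_n\to q$ in probability. Taking $Q=P_n$ and $\nu=\hat q_n$ in (7) shows that $\Gamma_{P_n}\to0$ in probability. On the event $\{M_n<0\}$ we have $\Gamma_{P_n}\le-P_n\{\pi\}$, and the probability of this event tends to $1/2$. Hence $P\{\pi\}=0$.

In (b)–(e), each side of each equivalence implies $P\{\pi\}=0$. We may therefore use (9), together with the following two observations.

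*Observation 1.* Let $r_n=O(\sqrt n)$. By (9), $r_n(\hat q_n-q)$ is tight if and only if $r_nG(M_n)$ is tight. This holds if and only if $r_nG(v/\sqrt n)$ is bounded for each $v$, because $G$ is monotone and $V$ has full support. In that case the remainder in (9) is $o_P(1/r_n)$.

*Observation 2.* Suppose that along a subsequence $r_nG(\cdot/\sqrt n)$ converges to a finite nondecreasing function $\ell$ at all continuity points of $\ell$. Then $(U_n,r_nG(M_n))$ converges in law to $(U,\ell(V))$ along that subsequence. This follows from the extended continuous mapping theorem, since $V$ has a density.

(b) This is Observation 1 with $r_n=\sqrt n$.

(c) Sufficiency and the form of the limit follow from Observation 2. For necessity, assume convergence in law. Put $G_h(v)=G(hv)/h$. Let $\mathcal S$ be the set of right-continuous nondecreasing functions that arise as limits of $G_{h_k}$, at their continuity points, along sequences $h_k\to0+$. By (b) and Helly's theorem, every such sequence $h_k$ has a subsequence with a limit in $\mathcal S$. If $\ell\in\mathcal S$ and $s>0$, then $\ell(s\,\cdot)/s\in\mathcal S$.

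*Step 1: $\ell(1)$ takes at most two values on $\mathcal S$.* Replacing $h_k$ by $\lfloor h_k^{-2}\rfloor^{-1/2}$ does not change the limit $\ell$. By Observation 2, and since $\kappa$ is a homeomorphism, the law of $U+c\,\ell(V)$ is the same for all $\ell\in\mathcal S$.

Write $U=\beta V+U'$, with $U'$ normal (possibly zero) and independent of $V$. Put $\phi_\ell(v)=\beta v+c\,\ell(v)$. The characteristic function of $U'$ has no zeros, so the law of $\phi_\ell(V)$ does not depend on $\ell\in\mathcal S$. Apply this to the rescaled functions. For $\ell,\tilde\ell\in\mathcal S$ and all $s>0$, it shows that $\phi_\ell(sV)$ and $\phi_{\tilde\ell}(sV)$ have the same law. Thus, for all real $t$ and all $z>0$,
$$\int_0^\infty\Bigl(e^{it\phi_\ell(v)}+e^{it\phi_\ell(-v)}-e^{it\phi_{\tilde\ell}(v)}-e^{it\phi_{\tilde\ell}(-v)}\Bigr)e^{-zv^2}\,dv=0.$$
By uniqueness of Laplace transforms, for a.e. $v>0$ the bracket vanishes for all rational $t$. For these $v$,
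$$\{\phi_{\tilde\ell}(v),\phi_{\tilde\ell}(-v)\}=\{\phi_\ell(v),\phi_\ell(-v)\}.$$
Fix $\ell$ and let $v\downarrow1$ through such points. Then $\phi_{\tilde\ell}(1)$ and $\phi_{\tilde\ell}((-1)-)$ both belong to $\{\phi_\ell(1),\phi_\ell((-1)-)\}$. Since $c>0$, each of $\tilde\ell(1)$ and $\tilde\ell((-1)-)$ takes at most two values as $\tilde\ell$ ranges over $\mathcal S$.

*Step 2: oscillation would produce a continuum of values.* Suppose that
$$\liminf_{h\downarrow0}G(h)/h<a<b<\limsup_{h\downarrow0}G(h)/h.$$
Choose $h_k'\downarrow0$ with $G(h_k')<ah_k'$, and let
$$h_k=\sup\{h\in(0,h_k'):G(h)\ge bh\}>0.$$
By monotonicity, $bh_k\le G(h_k)\le G(h'_k)<ah_k'$. For $1<v<b/a$ we therefore have $h_k<h_kv<h_k'$, and so $b\le G_{h_k}(v)<bv$. Any subsequential limit $\ell$ satisfies $\ell(1)=b$. Since $b$ can be varied in an interval, this contradicts Step 1. Hence $f_+$ exists, and it is finite by (b). The same argument for $h\mapsto-G(-h)$, using $\ell((-1)-)$, gives $f_-$.

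(d) Sufficiency follows from (c) and Theorem 2(c). Conversely, suppose that the limit $\kappa(S)$ in (c) is normal, where $S=U'+\phi_\ell(V)$.

We first show that $S$ has a positive continuous density. This is clear if $U'\neq0$. If $U'=0$, then $\psi_\alpha(q,Y)+\beta R^{-1}\sin Y=0$ almost surely. On each of the arcs $(-\pi,q]$ and $(q,\pi]$, the left side is a nonzero sinusoid in $Y$, because $\sin q\ne0$. So $P$ has finite support, $\ell=0$ and $S=U$. Also $U\ne0$, since otherwise $P$ would be concentrated on $\{q,q+\pi\}$, contradicting $\mu_P=0$.

The density of $\kappa(S)$ thus has positive one-sided limits at $0$, in the ratio $A^+:A^-$. Normality forces $A^+=A^-$, that is, $P\{q\}=0$. Then $S$ is normal. By Cramér's decomposition theorem, $\phi_\ell(V)$ is normal or constant.

The function $\phi_\ell$ is linear on each half-line, with slopes $\beta+cf_\pm$. If $\phi_\ell(V)$ is constant, both slopes vanish. Otherwise they are nonzero and of the same sign, since $\phi_\ell(V)$ has full support. Continuity of its density at $0$ then makes them equal. In both cases $f_+=f_-$.

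(e) Under the second statement, $G(v/\sqrt n)/\omega(n^{-1/2})$ tends to $pv^\gamma$ for $v>0$ and to $-(1-p)|v|^\gamma$ for $v<0$. Both observations apply with $r_n=1/\omega(n^{-1/2})=o(\sqrt n)$. They give the displayed limit, which is not identically zero.

Now assume the first statement. Then $\omega(h)\to0$ by (a). By Observation 1 and (9), $r_nG(M_n)$ converges in law to a nonzero limit. By Observation 2, for every Helly limit $\ell$ of $r_nG(\cdot/\sqrt n)$, the variable $\ell(V)$ has this limit law. A nondecreasing $\ell$ is determined at its continuity points by the law of $\ell(V)$. So the whole sequence converges to one function $\ell\not\equiv0$.

Put $\bar\ell(v)=\ell(v)-\ell(-v)$. Choose $v_0>0$ such that $\ell$ is continuous at $\pm v_0$ and $\bar\ell(v_0)>0$. Taking $n=\lfloor(v_0/h)^2\rfloor$, we obtain
$$\frac{G(hx)}{\omega(h)}\longrightarrow\frac{\ell(v_0x)}{\bar\ell(v_0)}\qquad(h\downarrow0)$$
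for $x=1$ and for all other $x$ outside a countable set. In particular, $G(h)/\omega(h)$ converges. Also, $\omega(hx)/\omega(h)$ has a finite positive limit for a set of $x$ of positive measure. By the characterization theorem (Bingham et al., 1987, Theorem 1.4.1), this limit then exists for all $x>0$ and equals $x^\gamma$ for some $\gamma$.

It follows that $r_n\omega(n^{-1/2})\to v_0^{-\gamma}\bar\ell(v_0)>0$. Since $r_n=o(\sqrt n)$, we get $\omega(h)/h\to\infty$, and hence $\gamma\le1$. Monotonicity of $\omega$ gives $\gamma\ge0$. ∎

Parts (c) and (e) cover all normings $r_n\to\infty$ for which $r_n/\sqrt n$ has a finite limit. We do not consider other normings.

**Example 7.** In each of the following cases the sample circular mean is asymptotically normal at rate $\sqrt n$.

(i) *Grouped data.* Let $P$ charge exactly the $N\ge3$ directions $2\pi j/N$, with $\mu_P=0$. If $N$ is even, as for compass points, $\hat q_n(\alpha)$ is inconsistent at every level $\alpha\ne1/2$. If $N$ is odd, it is asymptotically normal except at the $N-3$ levels where $q(\alpha)$ is a nonzero support point.

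(ii) *A jump at the antipode.* Let $P$ have a density with different finite one-sided limits $f_\pm$ at $\pi$. The rate is $\sqrt n$, but the limit is not normal. It has the nonzero mean $c_\alpha(f_+-f_-)\mathbb E|V|/(2A_\alpha)$.

(iii) *A pole at the antipode.* Let $P$ have a density asymptotic to $b(\pi-|y|)^{\gamma-1}$ as $|y|\uparrow\pi$, with $b>0$ and $0<\gamma<1$. Then
$$n^{\gamma/2}\bigl(\hat q_n(\alpha)-q(\alpha)\bigr)\xrightarrow{\ \mathcal L\ }\frac{b\,c_\alpha}{\gamma A_\alpha}\operatorname{sgn}(V)|V|^\gamma .$$

The slow rates cannot be avoided by using another estimator. The proof of the following bound is in the appendix.

**Proposition 8.** *Let $\alpha<1/2$, $P\{\pi\}=0$ and $\omega(h)/h\to\infty$ as $h\downarrow0$. Put $P^{(t)}(dy)=(1+t\sin y)P(dy)$. There are $C,\varepsilon>0$ such that every sequence of estimators $\tilde q_n$ satisfies*
$$\liminf_{n\to\infty}\ \max_{t=\pm C/\sqrt n}\ (P^{(t)})^{\otimes n}\Bigl(|\tilde q_n-q_{P^{(t)}}(\alpha)|\ge\varepsilon\,\omega(n^{-1/2})\Bigr)>0.$$

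### 4.2. The expectile process

Suppose that $f_A=G'(0)$ exists and is finite. For $\alpha\in(0,1)$ with $A_\alpha^+=A_\alpha^-$, define
$$\varphi_\alpha(y)=\frac1{A_\alpha}\Bigl(-\psi_\alpha(q(\alpha),y)+\frac{c_\alpha f_A}{R}\sin y\Bigr).$$
In particular, $\varphi_{1/2}(y)=R^{-1}\sin y$. Set $\varphi_0=\varphi_1=\varphi_{1/2}$. Let $\mathbb Z$ denote a centered Gaussian process with covariance $\mathbb E[\varphi_\alpha(Y)\varphi_{\alpha'}(Y)]$. Let $\hat q_n^*$ be the expectile curve of a resample of size $n$ from $P_n$.

**Theorem 9.** *Let $P$ be nondegenerate, with $R>0$ and $\mu_P=0$.*

*(a) Let $G$ be differentiable at $0$. Let $J\subset(0,1)$ be compact, with $P\{q(\alpha)\}=0$ for all $\alpha\in J\setminus\{1/2\}$. Then $\sqrt n(\hat q_n-q)$ converges in law to $\mathbb Z$ in $C(J)$.*

*(b) The same convergence holds for $J=[0,1]$ if*
$$G'(0)\text{ exists in }(0,\infty),\quad\text{and } P \text{ has no atom except possibly at } 0. \tag{10}$$

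*(c) In both cases, the conditional law of $\sqrt n(\hat q_n^*-\hat q_n)$ given the data converges weakly to that of $\mathbb Z$, in probability.*

*(d) Conversely, suppose that $\pi$ belongs to the support of $P$ and that $\sqrt n(\hat q_n-q)$ converges in law in $C[0,1]$ to a Gaussian process. Then (10) holds.*

For finite $J$, part (a) contains Theorem 13 of Klar (2026). The proof rests on the following lemma, which is proved in the appendix. Let $\mathbb D_0$ be the space of $2\pi$-periodic càdlàg functions that vanish and are continuous at $\pi$, with the supremum norm.

**Lemma 10.** *Under the assumptions of Theorem 9(a) or (b), the formula*
$$(\dot q\Delta)(\alpha)=-\int_{-\pi}^{\pi}\varphi_\alpha'(y)\Delta(y)\,dy$$
*defines a bounded linear map $\dot q:\mathbb D_0\to C(J)$. Suppose that $F_{Q_n}=F+\tau_n\Delta_n$, where $\tau_n\to0+$ and $\Delta_n\to\Delta\in\mathbb D_0$ uniformly. Then $(q_{Q_n}-q)/\tau_n\to\dot q\Delta$ uniformly on $J$.*

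*Proof of Theorem 9.* Lemma 10 says that $F_Q\mapsto q_Q$ is Hadamard differentiable at $F$, tangentially to $\mathbb D_0$. The empirical process converges to $\mathbb B\circ F$, whose paths lie in $\mathbb D_0$. Its bootstrap version converges conditionally, in probability, to the same limit. Both convergences carry over to a tangentially Hadamard differentiable functional, with limit given by the derivative (van der Vaart and Wellner, 1996, Theorems 3.6.1, 3.9.4 and 3.9.11).

The limit is therefore $\dot q(\mathbb B\circ F)$. By (1) and $P\varphi_\alpha=0$, it has the stated covariance. This proves (a)–(c).

(d) Call the limit $\mathbb Z$. By Theorem 6(d), $f_A=G'(0)$ exists and $P\{q(\alpha)\}=0$ for all $\alpha\in(0,1)\setminus\{1/2\}$. If $f_A>0$, then $q$ maps $(0,1)$ onto $(-\pi,\pi)$, and (10) follows.

Suppose that $f_A=0$. After a reflection if necessary, $q(0)=-\pi$. Since $\hat q_n(0)\ge\hat q_n(1/2)-\pi$, we have $\mathbb Z(0)\ge\mathbb Z(1/2)$ almost surely. A Gaussian process with continuous paths is continuous in $L^2$. By (a), $\mathbb Z$ is centered on $(0,1)$, and hence also at $0$. Therefore $\mathbb Z(0)=\mathbb Z(1/2)$ almost surely, and
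$$\lim_{\alpha\downarrow0}\operatorname{Cov}\bigl(\mathbb Z(\alpha),\mathbb Z(1/2)\bigr)=\operatorname{Var}\mathbb Z(1/2)>0. \tag{11}$$
On the other hand, by (a) this covariance equals $-\mathbb E[\psi_\alpha(q,Y)\sin Y]/(RA_\alpha)$, where $q=q(\alpha)$. We have
$$\mathbb E[\psi_\alpha(q,Y)\sin Y]=\alpha\,\mathbb E[\sin(q-Y)\sin Y]+(1-2\alpha)\,\mathbb E\bigl[\sin(q-Y)\sin Y\,\mathbf 1_{\{Y\le q\}}\bigr].$$
As $\alpha\downarrow0$, $q\to-\pi$, so the first term is $\alpha(\mathbb E\sin^2Y+o(1))$. By (3), the second is bounded in absolute value by $(1-2\alpha)D(q)=\alpha R|\sin q|=o(\alpha)$. The covariance is thus negative for small $\alpha$, contradicting (11). ∎

**Remark 11.** Under the hypotheses of Theorem 13 of Klar (2026), the process converges in $C[0,1]$ to a Gaussian limit exactly when the density at the antipode is positive. This holds for every von Mises distribution with positive concentration, and fails for the cardioid density $(1+\cos y)/(2\pi)$. When it holds, $\mathbb Z(0)=\mathbb Z(1/2)=\mathbb Z(1)$, because the two ends of the curve follow the estimated cut to first order.

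### 4.3. Applications

Assume (10). Let $z_n$ be the conditional $(1-\eta)$-quantile of $\sqrt n\sup_{[0,1]}|\hat q_n^*-\hat q_n|$. The supremum of the absolute value of a nonzero, continuous, centered Gaussian process on $[0,1]$ has a continuous distribution function (Tsirelson, 1975). Theorem 9 therefore gives
$$\Pr\bigl(|\hat q_n(\alpha)-q(\alpha)|\le z_n/\sqrt n\ \text{ for all }\alpha\in[0,1]\bigr)\longrightarrow1-\eta.$$
The band needs neither trimming of extreme levels nor an estimate of $f_A$.

Theorem 9 also gives the limit of the process $\hat q_n(\alpha)+\hat q_n(1-\alpha)-2M_n$, which underlies the symmetry diagnostics proposed by Klar (2026). By Theorem 2(d), its population version vanishes identically if and only if $P$ is symmetric about its mean.

## Appendix: Proofs of Proposition 8 and Lemma 10

*Proof of Proposition 8.* We have $\|P^{(t)}-P\|\le|t|$. By (2), the mean of $P^{(t)}$ is $tR^{-1}\mathbb E\sin^2Y+O(t^2)$. Choose $C>R/\mathbb E\sin^2Y$. Let $Q_n^\pm=P^{(\pm C/\sqrt n)}$, with means $m_n^\pm$. Then $\pm m_n^\pm\ge n^{-1/2}$ for large $n$.

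Since $\Gamma_{Q_n^\pm}=G(m_n^\pm)+O(n^{-1/2})$, Lemma 4 gives
$$q_{Q_n^\pm}(\alpha)-q(\alpha)=\kappa_\alpha\bigl(c_\alpha G(m_n^\pm)\bigr)(1+o(1))+O(n^{-1/2}).$$
Now $G(m_n^+)\ge0\ge G(m_n^-)$, the difference of these two values is at least $\omega(n^{-1/2})$, and $n^{-1/2}=o(\omega(n^{-1/2}))$. So for some $\varepsilon>0$ and all large $n$, the two expectiles differ by at least $2\varepsilon\,\omega(n^{-1/2})$.

The Hellinger affinity of $P^{(t)}$ and $P^{(-t)}$ is $\mathbb E\sqrt{1-t^2\sin^2Y}\ge1-t^2$. The affinity of the two product measures is thus at least $(1-C^2/n)^n\to e^{-C^2}$. Their total variation distance stays bounded away from $1$, and Le Cam's two-point argument gives the claim. ∎

*Proof of Lemma 10.* Reflection replaces $\varphi_\alpha(y)$ by $-\varphi_{1-\alpha}(-y)$. It replaces $\Delta_n(y)$ by $\Delta_n(\pi-)-\Delta_n((-y)-)$, which converges uniformly to $-\Delta((-y)-)$. So it suffices to treat levels in $J\cap[0,1/2]$.

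For a distribution $Q$ with mean $m$, and for $0<x<\pi$, put
$$G_Q(z)=F_Q(m-\pi+z)-F_Q(m-\pi),\qquad K_Q(x)=\frac1{\sin x}\int_0^x\cos(x-z)\,G_Q(z)\,dz.$$
Integration by parts shows that $K_Q(x)=H_Q(-\cot x)$, where $H_Q$ is the function in (5) for $Q$ centered at its mean. Thus $K_Q$ is nondecreasing and locally Lipschitz. For nondegenerate $Q$ and $0<\alpha<1/2$, (6) becomes
$$K_Q\bigl(q_Q(\alpha)-m+\pi\bigr)=R_Q\,\frac{\alpha}{1-2\alpha}. \tag{12}$$
Write $K=K_P$. Under (10), $G(z)\sim f_Az$, and hence
$$K'(x)=\frac1{\sin^2x}\int_0^x\sin z\,dG(z)\longrightarrow\frac{f_A}2\qquad(x\downarrow0). \tag{13}$$

*Step 1: the map $\dot q$.* We have
$$\varphi_\alpha'(y)=A_\alpha^{-1}\bigl(w_\alpha(q(\alpha),y)\cos(q(\alpha)-y)+c_\alpha f_AR^{-1}\cos y\bigr).$$
The function
$$a(\alpha',\nu)=\mathbb E[w_{\alpha'}(\nu,Y)\cos(\nu-Y)]$$
is jointly continuous at $(\alpha,q(\alpha))$ for each $\alpha\in J\cap(0,1/2]$, because $(1-2\alpha)P\{q(\alpha)\}=0$. Its value there is $A_\alpha$. Hence $\alpha\mapsto\varphi_\alpha'$ is continuous from $J\cap(0,1/2]$ to $L^1(dy)$.

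Under (10), let $\alpha\downarrow0$ and put $\xi=q(\alpha)+\pi$, so that $\xi\to0$. By (12), (13) and the proof of Theorem 2(c),
$$\alpha\sim\frac{f_A\xi}{2R},\qquad A_\alpha=(1-2\alpha)K'(\xi)\sin\xi\sim\frac{f_A\xi}2,\qquad c_\alpha\sim\xi.$$
Uniformly in $y$, therefore,
$$\varphi_\alpha'(y)=R^{-1}\cos y+o(1)+O(1/\xi)\,\mathbf 1_{\{y\le-\pi+\xi\}}.$$
So $\varphi'_\alpha$ stays bounded in $L^1$. Moreover, $(\dot q\Delta)(\alpha)\to(\dot q\Delta)(0)$, since $\Delta(y)\to0$ as $y\downarrow-\pi$. This proves the first assertion.

For the second assertion it now suffices to show that
$$\bigl(q_{Q_n}(\alpha_n)-q(\alpha_n)\bigr)/\tau_n\longrightarrow(\dot q\Delta)(\alpha)$$
whenever $\alpha_n\to\alpha$ in $J\cap[0,1/2]$. By (1) and (2), the means $m_n=\mu_{Q_n}$ satisfy
$$m_n/\tau_n\longrightarrow\dot m=-R^{-1}\int_{-\pi}^{\pi}\Delta(y)\cos y\,dy.$$

*Step 2: $\alpha>0$.* We have $\Gamma_{Q_n}/\tau_n=G(m_n)/\tau_n+\Delta_n(m_n-\pi)\to f_A\dot m$. Put $q_n=q_{Q_n}(\alpha_n)$. By (1) and (8),
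$$I_{\alpha_n}(q_n,P)/\tau_n\to A_\alpha\,(\dot q\Delta)(\alpha).$$
Both $q_n$ and $q(\alpha_n)$ tend to $q(\alpha)$. The continuity of $a$ gives
$$I_{\alpha_n}(q_n,P)=\int_{q(\alpha_n)}^{q_n}a(\alpha_n,\nu)\,d\nu=(q_n-q(\alpha_n))(A_\alpha+o(1)),$$
and the claim follows.

*Step 3: $\alpha=0$.* Here (10) holds, and $Q_n$ is nondegenerate for large $n$. The curves $q_{Q_n}$ and $q$ are continuous, so we may assume $\alpha_n>0$. Put
$$x_n=q_{Q_n}(\alpha_n)-m_n+\pi,\qquad \xi_n=q(\alpha_n)+\pi.$$
Since $(\dot q\Delta)(0)=\dot m$, we must show that $x_n-\xi_n=o(\tau_n)$. For each fixed $x$ we have $K_{Q_n}(x)\to K(x)>0$. By (12) and monotonicity, $x_n\to0$, and likewise $\xi_n\to0$.

Write $G(z)=f_Az+r(z)$, and put
$$\eta_n=\sup\{|r(z)/z|:0<|z|\le x_n+|m_n|\}\to0.$$
Then
$$G_{Q_n}(z)-G(z)=e_n(z)+\tau_n\bigl[\Delta_n(m_n-\pi+z)-\Delta_n(m_n-\pi)\bigr],$$
where $e_n(z)=r(m_n+z)-r(m_n)-r(z)$. The square bracket tends to $0$ uniformly on $[0,x_n]$. We claim that $E_n(x)=\int_0^xe_n(z)\,dz$ satisfies
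$$|E_n(x)|\le4\eta_n|m_n|\,x,\qquad0\le x\le x_n. \tag{14}$$
If $x\le|m_n|$, this follows from $|e_n|\le4\eta_n|m_n|$ on $[0,x]$. If $x>|m_n|$, use the identity
$$E_n(x)=\int_0^{m_n}\bigl(r(x+z)-r(z)\bigr)\,dz-x\,r(m_n).$$
Its two terms are bounded in absolute value by $3\eta_n|m_n|x$ and $\eta_n|m_n|x$. This proves (14).

Integrating by parts and using (14) and $m_n=O(\tau_n)$, we get
$$\int_0^{x_n}\cos(x_n-z)\,e_n(z)\,dz=E_n(x_n)-\int_0^{x_n}\sin(x_n-z)\,E_n(z)\,dz=o(\tau_nx_n).$$
Consequently $K_{Q_n}(x_n)-K(x_n)=o(\tau_n)$. By (12) and (2),
$$K(x_n)-K(\xi_n)=K(x_n)-K_{Q_n}(x_n)+\frac{\alpha_n}{1-2\alpha_n}(R_{Q_n}-R)=o(\tau_n).$$
By (13), $K'\ge f_A/4>0$ near $0$. Hence $x_n-\xi_n=o(\tau_n)$. ∎
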